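\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SetS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\LP}{OPT_{LP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Generalized min-sum set cover with slack $d$]{A note on the generalized min-sum set cover problem with slack $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized min-sum set cover problem. The performance guarantee of~28 due to Skutella and Williamson has been lowered several times, most recently to~4 by Sheng, Xu, and Zhang, and no smaller constant is possible unless P${}={}$NP. We improve on~4 in terms of the slack $d=\max_S(|S|-K(S)+1)$, where $K(S)$ is the requirement of set $S$. Our randomized algorithms have performance guarantee at most $4-1/d$ for every~$d$, and $4-(8-o(1))/d$ as $d\to\infty$. The second bound matches the integrality gap of the standard linear program up to $o(1/d)$. For $d=2$, the all-but-one problem, the guarantee drops from~4 to~2.28. The bounds for large~$d$ build on the rounding rule of Sheng et al.\ and on one inequality from their analysis.
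\end{abstract}

\maketitle

\section{Introduction}

An instance of the generalized min-sum set cover problem consists of a universe $U$ of $n$ elements and a family $\SetS$ of subsets of $U$. Each $S\in\SetS$ has a requirement $K(S)\in\{1,\dots,|S|\}$ and a weight $w_S>0$. An ordering of $U$ covers $S$ at the position $C_S$ of the $K(S)$th element of $S$, and we want to minimize $\sum_S w_SC_S$. The problem is due to Azar, Gamzu, and Yin \cite{AGY}. Its extreme cases are min-sum set cover \cite{FLT}, where $K(S)=1$, and min-latency set cover \cite{HL}, where $K(S)=|S|$. We call
\[
d:=\max_{S\in\SetS}\bigl(|S|-K(S)+1\bigr)
\]
the \emph{slack} of the instance. It is at most the size of the largest set, but it can be small even when all sets and requirements are large.

Bansal, Gupta, and Krishnaswamy \cite{BGK} found the first constant performance guarantee, 485. Skutella and Williamson \cite{SW} reduced it to~28 by means of $\alpha$-points. It was then brought down to 12.4 by Im, Sviridenko, and van der Zwaan \cite{ISZ}, to 4.642 by Bansal, Batra, Farhadi, and Tetali \cite{BBFT}, to 4.509 by Bhangale and Zhang \cite{BZ}, and finally to~4 by Sheng, Xu, and Zhang \cite{SXZ}. Every smaller constant is NP-hard to achieve \cite{FLT}. Better guarantees in terms of $d$ are known in the two extreme cases. The case $d=1$ is min-latency set cover, which has a 2-approximation algorithm via scheduling with precedence constraints \cite{HSSW}. For min-sum set cover with sets of size $d$, Hettle, Gupta, and Molzahn \cite[Theorems 2 and 4]{HGM}, extending the case $d=2$ of \cite{BBFT}, obtain
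\begin{equation}\label{eq:hgm}
\Bigl(\frac{2d}{d+1}\Bigr)^2=4-\frac8d+O\Bigl(\frac1{d^2}\Bigr)
\end{equation}
and show that this is the integrality gap of the linear program below. For general requirements we know of no earlier constant below~4 even when $d=2$; this is the all-but-one problem, for which Happach and Schulz \cite{HS} give a 4-approximation algorithm.

We show that, up to $o(1/d)$, general requirements cost no more than \eqref{eq:hgm}: there is a randomized algorithm with performance guarantee $4-(8-o(1))/d$ as $d\to\infty$ (Theorem~\ref{thm:sharp}). The $o(1)$ term is not explicit, so we also prove the guarantee $4-1/d$ for every $d$ (Theorem~\ref{thm:all}), and much smaller ones for small $d$, such as $2.28$ for $d=2$ and $2.62$ for $d=3$ (Theorem~\ref{thm:small}). None of these bounds depends on $n$ or on the sizes of the sets.

To explain our changes we first describe the algorithm of Sheng et al. Like that of \cite{SW}, it rounds the relaxation of \cite{BGK}, which can be solved in polynomial time. With $[n]=\{1,\dots,n\}$, the relaxation reads
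\begin{align*}
\min\ &\sum_{S\in\SetS}w_S\sum_{t\in[n]}(1-y_{S,t})\\
\text{s.t.}\quad&\sum_{v\in U}x_{v,t}=1\ \ (t\in[n]),\qquad \sum_{t\in[n]}x_{v,t}=1\ \ (v\in U),\\
&\sum_{v\in S\setminus J}\sum_{t'<t}x_{v,t'}\ge (K(S)-|J|)\,y_{S,t}\qquad(S\in\SetS,\ J\subseteq S,\ t\in[n]),
\end{align*}
with all variables in $[0,1]$. Given $x$, we always take $y$ as large as possible and put $y_{S,n+1}=1$. Let $X_v$ and $X_S$ be random variables whose densities on $(t-1,t]$ are $x_{v,t}$ and $y_{S,t+1}-y_{S,t}$, and let $R(u):=\sum_Sw_S\Pr[X_S>u]$. Sheng et al.\ give each element or set $i$ the \emph{label} $\theta_i:=-2\ln R(X_i)\in(-\infty,\infty]$ and define
\[
F_i(s):=\Pr[\theta_i\le s],\quad A_i(s):=\E[(s-\theta_i)_+],\quad B_i(s):=\E\bigl[1-e^{-(\theta_i-s)_+/2}\bigr].
\]
With $g(b):=\min\{3b/2,(1+b)/2\}$ and independent uniform $\alpha_v\in(0,1)$, they sort the elements by the tentative times
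\begin{equation}\label{eq:rule}
\tau_v:=\inf\bigl\{s: A_v(s)\ge\min\{\alpha_v,g(B_v(s))\}\bigr\}.
\end{equation}
Thus $\tau_v$ is an $\alpha$-point, capped at the \emph{deadline} $D_v$ at which $A_v=g(B_v)$.

Let $T_S$ be the $K(S)$th smallest tentative time in $S$, and put $G_S(s):=\Pr[T_S\ge s]$ and $G:=\sum_Sw_SG_S$. The analysis of Sheng et al.\ charges $\E[G(\tau_v)]$ to element $v$. It shows that, for every instance and every feasible solution,
\begin{equation}\label{eq:sxz}
\E[G(\tau_v)]\le4\,\E\bigl[e^{-\theta_v/2}\bigr]\qquad\text{for all }v\in U.
\end{equation}
This is inequality (3.6) of \cite{SXZ}, established there in the proof of Theorem~4.1. We use it without proof in Theorems~\ref{thm:all} and~\ref{thm:sharp}. Theorem~\ref{thm:small} does not depend on it.

We add three ingredients. The first is a tail bound which says that, once enough mass has accumulated, the worst set of slack $d$ consists of $d$ elements and has requirement one. This already gives the explicit guarantees. The second is a stability argument: each set either behaves almost like that worst set, or is covered faster by a margin that does not depend on $d$. In both cases we save about $8/d$, but only on average over time, and the linear program could place its elements where little is saved. The third ingredient deals with this. We change the labels slightly, in such a way that any irregular solution yields a saving of its own.

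\section{The Algorithms and Analysis}

Fix an optimal solution of value $\LP$, and let $W:=\sum_Sw_S$. Set $S$ contributes $w_S(\E[X_S]+1/2)$ to the objective, so
\[
L:=\sum_Sw_S\E[X_S]=\int_0^nR(u)\dd u=\LP-W/2.
\]
The densities of the $X_v$ add up to one on $(0,n]$. By linear interpolation,
\begin{equation}\label{eq:kc}
\sum_{v\in S\setminus J}\Pr[X_v\le u]\ge(K(S)-|J|)\Pr[X_S\le u]\qquad(J\subseteq S,\ u\in\mathbb R).
\end{equation}
We write $\wedge$ and $\vee$ for minimum and maximum. Both of our algorithms sort the elements by independent tentative times $\tau_v$, and we define $T_S$, $G_S$ and $G$ as above. The first lemma is \cite[Lemma 3.1]{SXZ}.

\begin{lemma}\label{lem:charge}
We have $\E[C_S]\le1+\sum_v\E[G_S(\tau_v)]$. Hence, if $\sum_v\E[G(\tau_v)]\le\rho L$ with $\rho\ge2$, then the expected cost is at most $W+\rho L\le\rho\cdot\LP$.
\end{lemma}

\begin{proof}
Let $T^v$ be the value of $T_S$ when $\tau_v$ is replaced by $-\infty$. It is independent of $\tau_v$ and at most $T_S$. If $v$ precedes the element that covers $S$, then $\tau_v\le T^v$, and this has probability at most $\E[G_S(\tau_v)]$.
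\end{proof}

Next comes the tail bound. Its $d$-free consequence $e^{1-\gamma}/2$ is from \cite{BBFT}; see also \cite{BZ}. Let $P_d(\gamma):=(1-\gamma/d)_+^d$, and let $\kappa_d$ be the probability that a Poisson variable with mean $d-1$ is at least $d$. An integer mean of a Poisson variable is a median, so $\kappa_d\le1/2$.

\begin{lemma}\label{lem:tail}
Let $d\ge2$ and $\gamma\ge1$, and let $z_v\ge0$ satisfy $\sum_{v\in S\setminus J}z_v\ge(K(S)-|J|)\gamma$ for all $J\subseteq S$. Select each $v\in S$ independently with probability at least $z_v\wedge1$, and let $\pi$ be the probability that fewer than $K(S)$ elements are selected.
\begin{enumerate}
\item[(a)] We have $\pi\le\kappa_d\bigl(\frac{(d-\gamma)_+}{d-1}\bigr)^d\le e^{1-\gamma}/2$.
\item[(b)] If $\gamma\ge2$, then $\pi\le P_d(\gamma)\le e^{-\gamma}$. Moreover, $\pi\le0.9\,P_d(\gamma)$ unless exactly $K(S)-1$ elements have $z_v\ge1$.
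\end{enumerate}
\end{lemma}

\begin{proof}
We use a theorem of Hoeffding \cite[Theorem 4]{Hoe}. If $Y$ is a sum of $N$ independent Bernoulli variables, $\E[Y]=\mu$, and $c$ is an integer, then $\Pr[Y\le c]\le\Pr[\mathrm{Bin}(N,\mu/N)\le c]$ for $c\le\mu-1$, and the reverse inequality holds for $c\ge\mu$.

Let $J=\{v:z_v\ge1\}$ and $j=K(S)-|J|$. If $j\le0$, then $\pi=0$. Otherwise $S\setminus J$ has at most $N:=j+d-1$ elements, and their values $z_v<1$ add up to at least $j\gamma$. Hence $\gamma<N/j\le d$. After lowering the probabilities so that they add up to $j\gamma$, Hoeffding's theorem gives
\[
\pi\le p(\gamma):=\Pr[\mathrm{Bin}(N,j\gamma/N)<j].
\]
Its second half, applied with more and more added variables that are identically zero, gives $p(1)=\Pr[\mathrm{Bin}(N,(d-1)/N)\ge d]\le\kappa_d$.

Let $p_l=\Pr[\mathrm{Bin}(N,j\gamma/N)=l]$. Differentiating, and using $N-j\gamma\le d-\gamma$, we get
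\[
-p'(\gamma)=\frac{jd}{N-j\gamma}\,p_{j-1}\ge\frac{jd}{d-\gamma}\,p_{j-1}.
\]
For $1\le l<j$ we have $p_{l-1}/p_l=\frac{l}{j\gamma}\cdot\frac{N-j\gamma}{N-l+1}\le\frac l{j\gamma}\le1$. So $p_{l-1}\le\frac{l}{j\gamma}p_{j-1}$, and $p(\gamma)\le(1+\frac{j-1}{2\gamma})p_{j-1}$. Therefore
\[
-\frac{p'(\gamma)}{p(\gamma)}\ge\frac d{d-\gamma}\cdot\frac{2\gamma j}{2\gamma+j-1}\qquad(1\le\gamma<N/j).
\]
The last factor is at least one, and integration gives (a).

If $j=1$, then $p=P_d$. If $j\ge2$, the last factor is at least $1+\frac{2\gamma-1}{2\gamma+1}$, and the integral of this fraction over $[1,2]$ is $1-\ln\frac53>0.48$. Since $-d\ln(1-\frac1d)\le1+\frac1{2(d-1)}$, for $\gamma\ge2$ we obtain
\[
\frac{p(\gamma)}{P_d(\gamma)}\le\frac12\Bigl(1-\frac1d\Bigr)^{-d}e^{-0.48\,d/(d-1)}\le\frac{e^{0.54}}2<0.9.\qedhere
\]
\end{proof}

For small $d$ it is enough to combine this lemma with a linear kernel, in the sense of \cite{BBFT}, that also looks ahead. For $d\ge3$ we borrow the exponent $2/(d-1)$ from \cite{HGM}. Let $\ell(x):=(2-x)_+$ if $d=1$, let $\ell(x):=(5-3x)_+/2$ if $d=2$, and otherwise let
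\[
\ell(x):=\begin{cases}d-(d-1)\,x^{2/(d-1)}&\text{for }0\le x\le1,\\(3-2x)_+&\text{for }x\ge1.\end{cases}
\]
In each case $\ell$ is convex and nonincreasing, and $\ell(1)=1$.

\medskip
\noindent{\bf Algorithm 1:} Let $z_v(t):=\E[\ell(X_v/t)]$. Draw independent uniform $\alpha_v\in(0,1)$, let $\tau_v$ be the least $t>0$ with $z_v(t)\ge\alpha_v$, and sort the elements by $\tau_v$.

\begin{theorem}\label{thm:small}
The expected cost of Algorithm~1 is at most $\rho_d\cdot\LP$, where $\rho_1=2$, $\rho_2=\frac{25}{12}\bigl(1+(1-\frac2e)(2-\frac32\ln3)\bigr)$, and
\[
\rho_d=\Bigl(\frac{13}4-\frac4{d+1}\Bigr)\Bigl(1+\kappa_d\,\frac{d-1}{d+1}\Bigr)\qquad\text{for }d\ge3.
\]
Rounded up, the first values are
\[
\begin{array}{c|ccccccccc}
d&1&2&3&4&5&6&7&8&9\\\hline
\rho_d&2&2.28&2.62&2.97&3.23&3.42&3.57&3.69&3.78
\end{array}
\]
\end{theorem}

\begin{proof}
Let $\beta=\int_0^\infty\ell$, which in the three cases is $2$, $\frac{25}{12}$ and $\frac{13}4-\frac4{d+1}$. We have $\sum_v\Pr[\tau_v\le t]\le\sum_vz_v(t)\le\beta t$, and so $\sum_v\E[G_S(\tau_v)]\le\beta\,\E[T_S]$.

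Let $\mu=\E[X_S]$ and $t\ge\mu$. The function $\ell(\cdot/t)$ is a nonnegative mixture of indicators of intervals $[0,u]$. By \eqref{eq:kc} and Jensen's inequality, the numbers $z_v(t)$ therefore satisfy the inequalities in Lemma~\ref{lem:tail} with $\gamma=\ell(\mu/t)\ge1$. If $d=1$, this means that $z_v(\mu)\ge1$ for all $v\in S$, so $T_S\le\mu$. If $d\ge2$, we integrate Lemma~\ref{lem:tail}(a) and substitute $x=\mu/t$:
\[
\E[T_S]\le\mu\Bigl(1+\kappa_d\int_0^1\Bigl(\frac{(d-\ell(x))_+}{d-1}\Bigr)^d\frac{\mathrm dx}{x^2}\Bigr).
\]
The integral is $2-\frac32\ln3$ for $d=2$ and $\frac{d-1}{d+1}$ for $d\ge3$. Now apply Lemma~\ref{lem:charge}.
\end{proof}

For large $d$ these values exceed~4, and we turn to the rule \eqref{eq:rule}.

\medskip
\noindent{\bf Algorithm 2:} Given a parameter $\eta\in[0,1/2]$, use the labels
\[
\theta_i:=2\eta\ln X_i-2(1-\eta)\ln R(X_i),
\]
and sort the elements by the times \eqref{eq:rule}. For $\eta=0$ this is the algorithm of \cite{SXZ}.\footnote{We describe both algorithms with real numbers. An error of $\zeta$ in each $\tau_v$ (in $\ln\tau_v$ for Algorithm~1) shifts the argument of $G$ in Lemma~\ref{lem:charge} by at most $2\zeta$ on that scale, which changes our bounds by a factor $1+O(\zeta)$. For $d\ge2$ and inverse polynomial $\zeta$, the difference between $W+\rho L$ and $\rho\cdot\LP$ absorbs this.}
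\medskip

By \eqref{eq:kc}, the labels satisfy
\begin{equation}\label{eq:kcF}
\sum_{v\in S\setminus J}F_v(s)\ge(K(S)-|J|)\,F_S(s)\qquad(J\subseteq S,\ s\in\mathbb R).
\end{equation}
The lemmas below hold for arbitrary labels that satisfy \eqref{eq:kcF} and for which $\theta_S$ and all $A_i(s)$ are finite. Since $A_i(s)=\int_{-\infty}^sF_i$, the functions $A_i$ satisfy \eqref{eq:kcF} too. Also $\Pr[\tau_v<s]\ge A_v(s)\wedge1$. Thus Lemma~\ref{lem:tail}, with $z_v=A_v(s)$ and $\gamma=A_S(s)$, bounds $G_S(s)$ whenever $A_S(s)\ge1$.

Following \cite{SXZ}, we compare $T_S$ with $\theta_S$ plus an exponential waiting time of mean one. Define
\[
h(y):=\begin{cases}1-y&\text{for }y\le0,\\e^{-y}&\text{for }y\ge0,\end{cases}\qquad
\av{f}_r:=\int_{-\infty}^\infty f(y)\,re^{ry}\dd y,\qquad\av f:=\av f_{1/2}.
\]
Then $h$ is convex and $\av h=4$. The measure $\nu$ with density $e^{-\theta/2}/2$ satisfies $\int f(c-\theta)\,\nu(\mathrm d\theta)=e^{-c/2}\av f$. A comparison of the following kind is the main step in \cite{SXZ}, and we do not claim it as new. As we need it for other labels than theirs, we deduce it from \eqref{eq:sxz}.

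\begin{lemma}\label{lem:area}
For all $c\le H$ we have $\int_c^HG_S\le\E[h(c-\theta_S\wedge H)]$.
\end{lemma}

\begin{proof}
The function $A_v$ is strictly increasing where it is positive, and $A_v-g(B_v)$ is strictly increasing or identically $-1$. So if $A_v$ and $B_v$ converge pointwise along a sequence of labels, then $\tau_v$ converges for every $\alpha_v$. Together with Fatou's lemma, this justifies the limits below.

Add to $S$, without changing $K(S)$, a further $2K(S)$ elements whose labels are $H$ or $\infty$ with probability $1/2$ each. Their tentative times exceed $H$, so $G_S$ does not change on $[c,H]$, and \eqref{eq:kcF} now holds for the label $\theta_S\wedge H$. It therefore suffices to prove
\begin{equation}\label{eq:untrunc}
\E[(T_S-c)_+]\le\E[h(c-\theta_S)]
\end{equation}
when $\theta_S$ is bounded above. Clipping all labels to $[-N,N]$ and adding uniform noise from $[0,1/N]$ preserves \eqref{eq:kcF}. Letting $N\to\infty$, we may thus assume that the labels are bounded and have bounded densities. This remains true if we replace $F_S$ by the largest function with values in $[0,1]$ that \eqref{eq:kcF} allows, and that only lowers the right side of \eqref{eq:untrunc}.

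We embed $S$ in an auxiliary instance. Let $\nu_Z$ be the restriction of $\nu$ to $\{e^{-\theta/2}\le Z\}$. Give $S$ a weight $\varepsilon>0$ so small that $\nu_Z-\varepsilon\cdot\mathrm{law}(\theta_S)$ is nonnegative for all large $Z$. Cut this measure into finitely many pieces, one on $[1/\zeta,\infty)$ and the others on intervals of length at most $\zeta$. For each piece create a set $S'$ whose weight is the mass of the piece and whose label is distributed as the normalized piece. The set has requirement one and consists of $N$ new elements with $F_v=F_{S'}/N$. Finally add an element $v_0$, in no set, whose label is uniform on $[c-\zeta,c]$ with probability $p$ and is $\infty$ otherwise.

These labels are limits of labels to which \eqref{eq:sxz} applies. Indeed, take a grid $Z=q_0>\dots>q_k=0$ and put $x_{v,t}=\Pr[q_t<e^{-\theta_v/2}\le q_{t-1}]$ for $t\le k$. If the grid is fine, every position receives mass at most one. Put the rest of each element into a further position of its own, and fill all positions with $k$ dummy elements. The largest feasible $y$ is given by the distribution functions of the set labels, so $R(t)=q_t$ for $t\le k$. As the grid is refined, the labels $-2\ln R(X_i)$ converge to the prescribed ones.

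We have $\Pr[\tau_{v_0}<s]\ge p(s-c)_+\wedge1$. Apply \eqref{eq:sxz} to $v_0$, refine the grid, divide by $p$ and let $p\to0$. This gives
\[
\varepsilon\,\E[(T_S-c)_+]+\sum_{S'}w_{S'}\E[(T_{S'}-c)_+]\le4e^{(\zeta-c)/2}.
\]
If the piece of $S'$ starts at $s_0$, then its elements have $A_v(s)\le(s-s_0)_+/N$ and $B_v\ge1-1/N$. Hence $\liminf_{N\to\infty}\E[(T_{S'}-c)_+]\ge h(c-s_0)$. As $N\to\infty$, $\zeta\to0$ and $Z\to\infty$, in this order, the sum over $S'$ thus becomes at least $4e^{-c/2}-\varepsilon\,\E[h(c-\theta_S)]$. This proves \eqref{eq:untrunc}.
\end{proof}

For $t\ge0$ let $\varphi(t):=\max\{1-t/3,1/2\}$, and for $c\le H$ let
\[
\Lambda_S(c,H):=\int_c^HG_S+\varphi(H-c)\,G_S(H),\qquad\Lambda:=\sum_Sw_S\Lambda_S.
\]
For $c>H$ let $\Lambda(c,H):=e^{(H-c)/2}G(H)$. The next lemma is a variant of \cite[Lemma~4.2]{SXZ}. Elements with $\theta_v=\infty$ almost surely can be ignored, because $G(\infty)=0$; all others have a finite deadline.

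\begin{lemma}\label{lem:element}
We have $\E[G(\tau_v)]\le\E[\Lambda(\theta_v,D_v)]$.
\end{lemma}

\begin{proof}
Let $a=A_v(D_v)$ and $b=B_v(D_v)$. Then
\[
\E[G(\tau_v)]=\int_{-\infty}^{D_v}F_vG+(1-a)\,G(D_v).
\]
Extend $\varphi$ by $\varphi(t)=e^{t/2}$ for $t<0$. We have to show that $\E[\varphi(D_v-\theta_v)]\ge1-a$. This expectation is at least $1-b-a/3$, which equals $1-a$ if $a=3b/2$. It is also at least $(1-b)/2$, which equals $1-a$ if $a=(1+b)/2$.
\end{proof}

For $c\le H$ we have
\begin{equation}\label{eq:saving}
h(c-\theta\wedge H)=h(c-\theta)-(\theta-H)_+,
\end{equation}
and the last term has integral $2e^{-H/2}$ with respect to $\nu$. We now show that the deadline term in $\Lambda$ costs strictly less than this. The room to spare will allow us to take $\eta>0$.

\begin{lemma}\label{lem:room}
There are a constant $r_0>1/2$ and functions $\chi_t\ge0$ for $t\ge0$, each constant on $(-\infty,0]$, such that $\av{\chi_t}_r\le1.95$ for all $r\in[1/2,r_0]$ and
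\[
\Lambda_S(c,H)\le\E\bigl[h(c-\theta_S\wedge H)+\chi_{H-c}(H-\theta_S)\bigr]\qquad\text{for }c\le H.
\]
In addition, $G_S(H)\le2\,\E[\chi_2(H-\theta_S)]$.
\end{lemma}

\begin{proof}
Let $P(\gamma)$ be $1$ for $\gamma<1$, $e^{1-\gamma}/2$ for $1\le\gamma<2$, and $e^{-\gamma}$ for $\gamma\ge2$. This function is nonincreasing, and $G_S\le P(A_S)$ by Lemma~\ref{lem:tail}. Put $t=H-c$, $\varphi=\varphi(t)\in[1/2,1]$ and $\xi=A_S(H)-t$. Since $A_S(s)\ge A_S(H)-(H-s)$ for $s\le H$,
\[
\Lambda_S(c,H)\le\int_\xi^{\xi+t}P+\varphi\,P(\xi+t).
\]
The right side is $t+\varphi\le1+\varphi-\xi$ if $\xi+t<1$, and it is at most $3/2-\xi$ if $\xi<1\le\xi+t$. It is at most $e^{1-\xi}/2\le(8-3\xi)/10$ if $1\le\xi<2$, and at most $e^{-\xi}$ if $\xi\ge2$. So it is always bounded by the convex function
\[
\psi_\varphi(\xi):=\max\{1+\varphi-\xi,\ (8-3\xi)/10,\ h(\xi)\}.
\]
As $\xi=\E[c-\theta_S\wedge H]$, Jensen's inequality gives
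\begin{equation}\label{eq:psi}
\Lambda_S(c,H)\le\E[\psi_\varphi(c-\theta_S\wedge H)].
\end{equation}
The breakpoints of $\psi_\varphi$ are $\xi_1=(10\varphi+2)/7$ and $\xi_2=2.348\ldots$, and integration by parts yields
\[
\av{\psi_\varphi}=1.4\,e^{\xi_1/2}+0.6\,e^{\xi_2/2}+2e^{-\xi_2/2}\le1.4\,e^{(5\varphi+1)/7}+2.56.
\]

For $t\le3/2$ let $\chi_t(y):=(\psi_\varphi-h)(y-t)$. The claimed bound on $\Lambda_S$ is then \eqref{eq:psi}. Since $\varphi=1-t/3$ and $1.4\,e^{6/7}<3.3$,
\[
\av{\chi_t}=e^{t/2}(\av{\psi_\varphi}-4)\le3.3\,e^{11t/42}-1.44\,e^{t/2}<1.93;
\]
the maximum is $1.921\ldots$, attained at $t=0.767\ldots$\,.

For $t>3/2$ let $\chi_t(y):=\psi_1(y_+)/2$. Inequality \eqref{eq:psi} with $c=H$ says that $G_S(H)\le2\,\E[\chi_t(H-\theta_S)]$. Since $\varphi(t)=1/2$, the bound on $\Lambda_S$ follows from this and Lemma~\ref{lem:area}. Here $\av{\chi_t}=(\av{\psi_1}-2)/2\le1.93$.

All $\chi_t(y)$ are bounded by one multiple of $e^{-y_+}$. Hence $\av{\chi_t}_r\to\av{\chi_t}$ uniformly in $t$ as $r\to1/2$, which gives $r_0$.
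\end{proof}

What we gain from the slack is measured by $\Delta(y):=e^{-y_+}-P_d(y_+)$. Note that
\begin{equation}\label{eq:delta}
\Delta(y)\ge e^{-y}\bigl(1-e^{-y^2/(2d)}\bigr)\qquad\text{for }y\ge0.
\end{equation}

\begin{theorem}\label{thm:all}
For every $d$, an ordering of expected cost at most $(4-1/d)\cdot\LP$ is found by Algorithm~1 if $d\le9$, and by Algorithm~2 with $\eta=0$ if $d\ge10$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:small} we may assume that $d\ge10$. The function $\Delta$ is nonincreasing on $[2,\infty)$, because $\ln(1-x)\le-2x/(2-x)$ gives $(1-y/d)^{d-1}\le e^{-y}$ for $2\le y<d$. Let $\mu=\Delta(3.7)/1.7$ and $k(y):=\min\{\Delta(y),\mu(y_+-2)\}$. The minimum is the second term for $y\le3.7$ and the first for $y\ge3.7$. We claim that, for $c\le H$,
\begin{equation}\label{eq:k}
\Lambda_S(c,H)\le\E\bigl[h(c-\theta_S\wedge H)+\chi_{H-c}(H-\theta_S)-k(c-\theta_S)\bigr].
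\end{equation}
If $A_S(c)<2$, then $\E[k(c-\theta_S)]\le\mu(A_S(c)-2)\le0$, and Lemma~\ref{lem:room} applies. If $A_S(c)\ge2$, then Lemma~\ref{lem:tail}(b) and Jensen's inequality give $G_S(s)\le\E[P_d((s-\theta_S)_+)]$ for $s\ge c$. Since $P_d'\le-P_d$, we have $\int_y^{y'}P_d+P_d(y')\le P_d(y)$ for $0\le y\le y'$. Hence $\Lambda_S(c,H)\le\E[h(c-\theta_S\wedge H)-\Delta(c-\theta_S)]$, which proves the claim.

The range $y\le3.7$ contributes $\mu(2-0.3\,e^{1.85})>0$ to $\av k$. For the rest we use \eqref{eq:delta}, the concavity of $1-e^{-x}$, and $y^2\ge3.7^2+7.4(y-3.7)$:
\[
\av k\ge\frac{10}d\int_{3.7}^\infty\bigl(1-e^{-y^2/20}\bigr)\frac{e^{-y/2}}2\dd y\ge\frac{10}d\,e^{-1.85}\Bigl(1-\frac{e^{-0.6845}}{1.74}\Bigr)>\frac1d.
\]
For $\eta=0$ we have $\sum_Sw_S\Pr[\theta_S>s]=W\wedge e^{-s/2}$, so the measure $\sum_Sw_S\,\mathrm{law}(\theta_S)$ is at most $\nu$. The expression in brackets in \eqref{eq:k} is nonnegative. With \eqref{eq:saving} we get
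\[
\Lambda(c,H)\le(4-\av k)e^{-c/2}-(2-1.95)e^{-H/2}\le(4-1/d)\,e^{-c/2}.
\]
Since $G(H)=\Lambda(H,H)$, the final bound also holds for $c>H$. Now Lemma~\ref{lem:element} gives $\sum_v\E[G(\tau_v)]\le(4-1/d)\sum_v\E[R(X_v)]=(4-1/d)L$, and Lemma~\ref{lem:charge} completes the proof.
\end{proof}

This proof draws a saving only from sets with $A_S(c)\ge2$. To reach the constant~8 we need one from every set. Call a function $f\ge0$ an \emph{$(\varepsilon,M)$-profile} if it is $M$-Lipschitz, vanishes outside $[-M,M]$, and has $\av f\ge8-\varepsilon$.

\begin{lemma}\label{lem:stable}
For every $\varepsilon\in(0,1)$ there are $M\ge2$ and $d_0$ such that the following holds whenever $d\ge d_0$. For every set $S$ there are a number $\sigma_S$ with $\Pr[\theta_S<\sigma_S]\le\varepsilon$ and $(\varepsilon,M)$-profiles $f_{S,\theta}$, for $\theta\ge\sigma_S$, such that
\[
\Gamma_S(c):=\frac1d\,\E\bigl[f_{S,\theta_S}(c-\theta_S);\ \theta_S\ge\sigma_S\bigr]
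\]
satisfies
\begin{equation}\label{eq:stable}
\int_c^HG_S\le\E[h(c-\theta_S\wedge H)]-\Gamma_S(c)\qquad\text{whenever }H\ge c+M.
\end{equation}
\end{lemma}

\begin{proof}
The positive function $f^*(c):=\int_{c\vee0}^\infty\frac12s^2e^{-s}\dd s$ has $\av{f^*}=\int_0^\infty\frac12s^2e^{-s/2}\dd s=8$. We can therefore fix a Lipschitz function $f_0\ge0$ with $\av{f_0}\ge8-\varepsilon/2$, and a number $m\ge2/\varepsilon$, such that the support of $f_0$ lies in $[-m,m]$ and
\begin{equation}\label{eq:f0}
f_0(c)<\int_{c\vee0}^m\tfrac12s^2e^{-s}\dd s\qquad\text{on this support.}
\end{equation}
We then choose $\delta\in(0,0.1)$ sufficiently small, and finally $M\ge2m+3$ and $d_0$ sufficiently large. In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $S$ and $d$. A \emph{tent} on an interval is a triangular function $f$ supported there with $\av f=8$.

We drop the index $S$ from $\theta_S$, $F_S$ and $A_S$. Replacing each $F_v$ by $F_v\wedge F$ preserves \eqref{eq:kcF} (add the elements with $F_v(s)\ge F(s)$ to $J$) and can only increase $\tau_v$. So we assume that $F_v\le F$. Translate time so that $A(2)=2$, and let $\sigma_S=-m$. Markov's inequality gives $\Pr[\theta<-m]\le\varepsilon$. By Lemma~\ref{lem:area}, we only need to verify \eqref{eq:stable} where $\Gamma_S(c)>0$.

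Let $\Phi(s):=\E[e^{-(s-\theta)_+}]$. Then $\Phi\ge e^{-A}$ and $\Phi'=1-F-\Phi$, and for $c\le H$
\begin{equation}\label{eq:Phi}
\E[h(c-\theta\wedge H)]=\Phi(c)+\int_c^H(1-F)=\int_c^H\Phi+\Phi(H).
\end{equation}

\emph{Case 1: $G_S(s)\le(1-\delta)\Phi(s)$ for all $s\ge2$.} Let every $f_{S,\theta}$ be a tent on $[m+2,m+3]$. Then $\Gamma_S(c)>0$ implies $c\ge2$. For such $c$, \eqref{eq:Phi} gives
\[
\E[h(c-\theta\wedge H)]-\int_c^HG_S\ge\delta\int_c^{c+1}\Phi\ge\delta e^{-m-4}\Pr[c-\theta\le m+3],
\]
and this is at least $\Gamma_S(c)$ when $d$ is large.

\emph{Case 2: $G_S(s^*)>(1-\delta)\Phi(s^*)$ for some $s^*\ge2$.} We first determine the structure of $S$. By Lemma~\ref{lem:tail}(b), exactly $K(S)-1$ elements have $A_v(s^*)\ge1$. Call them large, and call the at most $d$ others small. Let $v$ be a large element with the latest deadline; if $K(S)=1$, let $v$ be a fictitious element with $F_v=F$. Put $D=D_v$ and $Y:=2A-A_v\ge A$. By \eqref{eq:kcF}, with $J$ the set of large elements other than $v$, the functions $A_{v'}$ of the small elements add up to at least $Y$. After time $D$, one small element suffices to cover $S$. The inequality of arithmetic and geometric means thus gives
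\begin{equation}\label{eq:afterD}
G_S(s)\le P_d(Y(s))=e^{-Y(s)}-\Delta(Y(s))\qquad\text{for }s>D.
\end{equation}
The same holds at $s^*$, as all large elements have tentative times below $s^*$.

Consequently $e^{A-A_v}\cdot\Phi e^A\le1/(1-\delta)$ at $s^*$. Both factors are at least one. Both are nondecreasing, since $F_v\le F$ and $(\Phi e^A)'=e^A(1-F)(1-\Phi)$. So both are $1+o(1)$ at all $s\le2$. For the second factor and $s=2$, this says that $\E[e^{\theta\wedge2}]=1+o(1)$. Since $\E[\theta\wedge2]=2-A(2)=0$, it follows that $\E|\theta\wedge2|=o(1)$. Therefore $A(s)$ and $A_v(s)$ equal $s_++o(1)$, uniformly for $s\le2$. Convexity of $A_v$ then gives $B_v(s)\le1-F_v(s)=o(1)$ for each fixed $s>0$. We conclude that
\begin{equation}\label{eq:struct}
D\le o(1),\qquad Y(s)=s_++o(1)\ \text{ uniformly for }s\le m.
\end{equation}
Also $a:=A_v(D)$ and $\gamma:=A(D)$ satisfy $a\le\gamma=o(1)$. In particular, $a=\frac32B_v(D)$.

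We claim next that, for $H\ge c\vee2$,
\begin{equation}\label{eq:two}
\int_c^HG_S\le\E[h(c-\theta\wedge H)]-\frac12\int_{c\vee2}^H(1-F)-\int_{c\vee D}^H\Delta(Y).
\end{equation}
Let $\omega:=(1-F)(1-e^{-Y})+(F-F_v)e^{-Y}\ge0$, and note that $\omega\ge(1-F)/2$ on $[2,\infty)$. Since $Y'=2F-F_v$, we have $e^{-Y}=Y'e^{-Y}+(1-F)-\omega$. Hence
\begin{equation}\label{eq:omega}
\int_{c'}^He^{-Y}\le e^{-Y(c')}+\int_{c'}^H(1-F)-\int_{c'}^H\omega\qquad\text{for }c'\le H.
\end{equation}
If $c\ge D$, the claim follows from \eqref{eq:Phi}, \eqref{eq:afterD} and \eqref{eq:omega}, because $e^{-Y}\le\Phi$. If $c<D$, we use $G_S\le1$ on $[c,D]$, apply \eqref{eq:omega} with $c'=D$, and compare with
\[
\E[h(c-\theta\wedge H)]\ge1-c+\E[\theta\wedge H]=(D-c)+1-\gamma+\int_D^H(1-F).
\]
Since $D+1\le2$, it remains to show that $e^{-Y(D)}-1+\gamma\le\int_D^{D+1}\omega$. The left side is $e^{a-2\gamma}-1+\gamma$. This decreases in $\gamma$ for small $\gamma$, so it is at most $e^{-a}-1+a\le a^2/2$. On $[D,D+1]$ we have $a\le Y\le3$, and $a$ is small, so $\omega\ge(1-e^{-a})(1-F_v)$ there. Moreover,
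\[
\int_D^{D+1}(1-F_v)=\E[(\theta_v-D)_+\wedge1]\ge B_v(D)=\tfrac23a.
\]
As $\frac23a(1-e^{-a})\ge a^2/2$ for $a\le1/2$, this proves \eqref{eq:two}.

We can now define the profiles. For $\theta>4$ let $f_{S,\theta}$ be a tent on $[-2,-1]$. For $-m\le\theta\le4$ let
\[
f_{S,\theta}(y):=e^{\theta/2}f_0(y+\theta)/\lambda,\qquad\text{where }\lambda:=\E[e^{\theta_S/2};\ \theta_S\le4]=1+o(1).
\]
Then $\av{f_{S,\theta}}=\av{f_0}/\lambda\ge8-\varepsilon$, and all these functions are $(\varepsilon,M)$-profiles if $M$ is large. If $\Gamma_S(c)>0$, then $c\ge-m$ and so $H\ge m$. The labels $\theta>4$ contribute to $\Gamma_S(c)$ only if $c\ge2$, and then at most $O(1/d)\Pr[\theta\ge c+1]$. For large $d$, the first term subtracted in \eqref{eq:two} pays for this. The other labels contribute at most $f_0(c)/d$. By \eqref{eq:delta}, \eqref{eq:f0} and \eqref{eq:struct}, the second subtracted term pays for this when $\delta$ is small and $d$ is large.
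\end{proof}

It remains to add up these savings. This is where $\eta>0$ is needed.

\begin{theorem}\label{thm:sharp}
As $d\to\infty$, Algorithm~2 with $\eta=d^{-1/2}$ has expected cost at most $\bigl(4-(8-o(1))/d\bigr)\cdot\LP$, where the $o(1)$ term depends only on $d$. Consequently, the integrality gap of the linear program on instances of slack $d$ is $4-8/d+o(1/d)$.
\end{theorem}

\begin{proof}
The lower bound on the gap is \eqref{eq:hgm}. For the upper bound, fix $\varepsilon$, take $M$ from Lemma~\ref{lem:stable}, and let $d$ be large. Constants in $O(\cdot)$ may depend on $\varepsilon$.

The map $u\mapsto2\eta\ln u-2(1-\eta)\ln R(u)$ is an increasing bijection from $\{u>0:R(u)>0\}$ to $\mathbb R$. Let $u(s)$ be its inverse, and put
\[
Q(s):=R(u(s))=\sum_Sw_S\Pr[\theta_S>s],\qquad z(s):=u(s)\,Q(s).
\]
Then $u=z^{1-\eta}e^{s/2}$ and $Q=z^\eta e^{-s/2}$. Moreover, $\eta\,u'/u+(1-\eta)(-Q')/Q=1/2$ almost everywhere, and both summands are nonnegative. Since $\int Qu'=\int u(-Q')=L$, we obtain
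\begin{equation}\label{eq:clock}
\int z=2L,\qquad-Q'\le rQ\quad\text{with }r:=\frac1{2(1-\eta)}\le\frac12+\eta.
\end{equation}
Let $\Gamma:=\sum_Sw_S\Gamma_S$ and
\begin{equation}\label{eq:V}
V(c):=\sum_Sw_S\E[h(c-\theta_S)]=\int_c^\infty\!\!\int_0^\infty Q(s-y)e^{-y}\dd y\dd s,
\end{equation}
with $V(\infty)=\Gamma(\infty)=0$. Every profile is at most $M^2e^Mh$, so $\Gamma\le O(1/d)V$. By \eqref{eq:clock}, $Q(s+y)\ge e^{-ry}Q(s)$ for $y\ge0$, and hence the same holds for $V$.

We first bound the charge to one element. If $\chi\ge0$ is constant on $(-\infty,0]$, then \eqref{eq:clock} gives
\[
\sum_Sw_S\E[\chi(H-\theta_S)]\le\chi(0)Q(H)+\int_0^\infty\chi(y)\,rQ(H-y)\dd y\le\av\chi_r\,Q(H).
\]
Also $\sum_Sw_S\E[(\theta_S-H)_+]=\int_H^\infty Q\ge Q(H)/r\ge1.98\,Q(H)$. So Lemma~\ref{lem:room} and \eqref{eq:saving} yield
\[
G(H)\le3.9\,Q(H),\qquad\Lambda(c,H)\le V(c)-0.03\,Q(H)\quad\text{for }c\le H.
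\]
We distinguish three ranges of $c$.

If $c\le H-M$, then $\varphi(H-c)=1/2$, and Lemma~\ref{lem:stable} gives
\[
\Lambda(c,H)\le V(c)-1.98\,Q(H)-\Gamma(c)+G(H)/2\le V(c)-\Gamma(c).
\]

If $H-M\le c\le H$, then $\Lambda(c,H)\le(M+1)G(c)=O(Q(H))$. Hence $\Lambda(c,H)\le e^{-2\delta}V(c)$ for some $\delta>0$ that depends only on $M$. For large $d$ we have $V-\Gamma\ge e^{-\delta}V$, so again $\Lambda(c,H)\le V(c)-\Gamma(c)$.

If $c=H+y$ with $y>0$, then $\Lambda(c,H)=e^{-y/2}\Lambda(H,H)$. For $y\le\delta/\eta$ this is at most $e^{\eta y-2\delta}V(c)\le V(c)-\Gamma(c)$. For larger $y$ it is at most $e^{-\delta/(2\eta)}G(H)$.

Now apply Lemma~\ref{lem:element}. Since $\tau_v\le D_v$, we have $G(D_v)\le\E[G(\tau_v)]$. Summing over all elements gives
\begin{equation}\label{eq:sum}
\bigl(1-e^{-\delta\sqrt d/2}\bigr)\sum_v\E[G(\tau_v)]\le\sum_v\E[(V-\Gamma)(\theta_v)]=\int(V-\Gamma)\,u'.
\end{equation}

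We measure the irregularity of the solution by
\[
I:=\int_0^\infty e^{-y/2}\int\Bigl(\sqrt{z(s)}-\sqrt{z(s-y)}\Bigr)^2\dd s\dd y.
\]
For $a,b>0$ we have the refined Young inequality of \cite{KM},
\[
a^{1-\eta}b^\eta\le(1-2\eta)a+2\eta\sqrt{ab}=(1-\eta)a+\eta b-\eta\bigl(\sqrt a-\sqrt b\bigr)^2.
\]
Together with \eqref{eq:clock} and \eqref{eq:V}, it gives
\begin{equation}\label{eq:hardy}
\int Vu'=\int_0^\infty e^{-y/2}\int z(s)^{1-\eta}z(s-y)^\eta\dd s\dd y\le4L-\eta I.
\end{equation}

Next let $f$ be a profile. We integrate by parts and use $-\int f'(y)e^{y/2}\dd y=\av f$:
\begin{align*}
\int f(c-\theta)\,u'(c)\dd c&=-e^{\theta/2}\int f'(y)\,e^{y/2}z(\theta+y)^{1-\eta}\dd y\\
&\ge(8-\varepsilon)\,u(\theta)-Me^{M/2}e^{\theta/2}\int_{-M}^M\bigl|z(\theta+y)^{1-\eta}-z(\theta)^{1-\eta}\bigr|\dd y.
\end{align*}
Take $\theta=\theta_S$ and $f=f_{S,\theta_S}$, take the expectation over the event $\theta_S\ge\sigma_S$, and sum with weights $w_S$. We have $u(\theta_S)=X_S$, and the excluded event has probability at most $\varepsilon$ and consists of the smallest values of $X_S$. So the first term contributes at least $(8-\varepsilon)(1-\varepsilon)L$. For the second term, note that the weighted density of the set labels is $-Q'(\theta)\le z(\theta)^\eta e^{-\theta/2}$, and that $a^\eta|b^{1-\eta}-a^{1-\eta}|\le|b-a|$. By the Cauchy--Schwarz inequality and $\int z=2L$, its total is at most
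\[
Me^{M/2}\int_{-M}^M\int|z(\theta+y)-z(\theta)|\dd\theta\dd y=O\bigl(\sqrt{LI}\bigr).
\]
Combining this with \eqref{eq:hardy} and maximizing over $I$, we get
\[
\int(V-\Gamma)\,u'\le4L-\eta I-\frac{8-9\varepsilon}dL+\frac{O(\sqrt{LI})}d\le\Bigl(4-\frac{8-9\varepsilon}d+O\Bigl(\frac1{\eta d^2}\Bigr)\Bigr)L.
\]
Since $\eta=d^{-1/2}$, inequality \eqref{eq:sum} shows that $\sum_v\E[G(\tau_v)]\le(4-(8-10\varepsilon)/d)L$ for all $d$ beyond a bound that depends only on $\varepsilon$. The theorem follows from Lemma~\ref{lem:charge}.
\end{proof}

\end{document}
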